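# A SINGLE RESTART CAN TRAP THE NESTED LANCZOS METHOD FOR THE TRUST-REGION SUBPROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region subproblem (TRS) is nonconvex. Even so, the generalized Lanczos trust-region (GLTR) method cannot reach a zero residual at a wrong point, provided the gradient is not orthogonal to the leftmost eigenspace of the Hessian. Zhang and Shen [*SIAM J. Sci. Comput.*, 40 (2018), pp. A2005–A2032] restart GLTR on the sum of a $k$-dimensional Krylov subspace of the residual and an $m$-dimensional one of the iterate. We show that their method, LTRSR, loses this guarantee. For all $2\le m<k$ we construct a TRS of order $n=2k$ on which LTRSR, started at zero and run with constant $(k,m)$, stops after one restart with zero residual at a strict local-nonglobal minimizer. If $m/k$ is bounded away from one, the relative error in the objective is bounded away from zero, the normalized gradient has a component of order at least $n^{-1/2}$ along the leftmost eigenvector, and the condition number $\varkappa$ is $O(k^2)$. This order is optimal, since such a trap requires $\varkappa>k^2/4$. When the outer minimization is omitted, the iteration converges to a local-nonglobal minimizer on an open set of problems.

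**Key words.** Lanczos method, restarting, trust-region subproblem, local-nonglobal minimizer, global convergence

**AMS subject classifications.** 90C20, 90C26, 65F10, 65K05

## 1. Introduction.

This paper asks whether a restarted Lanczos method still finds the *global* minimizer $s_{\rm opt}$ of the trust-region subproblem

$$\min_{\|s\|\le\Delta} f(s):=\tfrac12 s^{\rm T}Hs+s^{\rm T}g, \tag{1.1}$$

where $H\in\mathbb R^{n\times n}$ is symmetric and $\Delta>0$. Let $\theta_1\le\dots\le\theta_n$ be the eigenvalues of $H$, and let $\mathcal E_1$ be the eigenspace of $\theta_1$. We consider problems with $g\not\perp\mathcal E_1$. The optimal multiplier $\lambda_{\rm opt}$ then exceeds $-\theta_1$, and the condition number of (1.1) is

$$\varkappa=\frac{\theta_n+\lambda_{\rm opt}}{\theta_1+\lambda_{\rm opt}}.$$

Problem (1.1) can have a local minimizer that is not global [8]. The standard matrix-free methods avoid it when they start at the origin. The GLTR method of Gould, Lucidi, Roma, and Toint [5] converges to $s_{\rm opt}$, at rates established in [2, 7, 12]. Gradient methods with suitable step sizes do so because they preserve the sign of the component of the iterate along a leftmost eigenvector; see Beck and Vaisbourd [1], Carmon and Duchi [2], and Mor, Shustin, and Avron [9]. For more general subspace or Riemannian iterations, the global convergence results in [6, 9] supply the method with a leftmost eigenvector.

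Zhang and Shen [11] limit the cost of GLTR by a nested restarting scheme, LTRSR. It starts at the origin, uses no eigenvector, solves every projected problem globally, and stops when the residual is small. They recommend Krylov dimensions $k>m$, in particular $(k,m)=(50,2)$. Their bound [11, Theorem 4.6] is a contraction only if $\min(k,m)$ is at least of order $\sqrt\varkappa\log\varkappa$. It therefore does not identify the limit of the iteration for such parameters. A descent method can of course be trapped if it is started near a bad point. We know of no earlier work on whether LTRSR can reach one from the origin.

We show that it can, for every $2\le m<k$, and already at the first restart. The reason is that a restart applies one polynomial both to the Lanczos coordinates it has discarded and to those it has not yet seen. A correction that the former require can force the wrong sign on the latter. We work in exact arithmetic with the same $(k,m)$ in all cycles. Our counterexamples do not cover the much longer first phase allowed in [11, Algorithm 5.2].

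Section 2 recalls LTRSR. Section 3 constructs the trap and shows that a zero residual after the first restart certifies global optimality if and only if $m\ge k$. Section 4 proves that, for $m/k$ bounded away from one, the conditioning and the depth of our trap are optimal up to constants. Section 5 gives an open set of failures for the method without its outer minimization. Section 6 contains a small example, and section 7 concludes.

**Notation.** Norms are Euclidean; the weighted norm in [11] reduces to this case by a change of variables. We write $e_j$ for the $j$th coordinate vector, $\mathbb P_j$ for the polynomials of degree at most $j$, and $\mathscr T_j$ for the Chebyshev polynomial of the first kind. Also, $\mathcal K_j(H,v)=\{p(H)v:p\in\mathbb P_{j-1}\}$, which is unchanged when $H$ is shifted. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants.

## 2. The nested Lanczos method for TRS.

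We use two known optimality conditions.

**Theorem 2.1** (see [4, 10] for (i) and [8, Theorem 3.1] for (ii)).

(i) *A feasible $s$ solves (1.1) if and only if there is $\lambda\ge0$ with $(H+\lambda I)s=-g$, $\lambda(\Delta-\|s\|)=0$, and $H+\lambda I\succeq0$.*

(ii) *If $\bar s$ is a local-nonglobal minimizer, then $\|\bar s\|=\Delta$ and $(H+\bar\lambda I)\bar s=-g$ for some $\bar\lambda\geq 0$ in $(-\theta_2,-\theta_1)$. Moreover, $\bar s^{\rm T}(H+\bar\lambda I)^{-1}\bar s\le0$.*

Whenever $\|\bar s\|=\Delta$ and $A\bar s=-g$ with $A=H+\bar\lambda I$, we have

$$f(s)-f(\bar s)=\tfrac12(s-\bar s)^{\rm T}A(s-\bar s)+\tfrac{\bar\lambda}2\left(\Delta^2-\|s\|^2\right). \tag{2.1}$$

So if $\bar\lambda\ge0$ and $A$ is positive definite on a subspace containing $\bar s$, then $\bar s$ is the unique solution of (1.1) restricted to that subspace.

For $m\ge1$, the affine search spaces of [11, Algorithm 3.2] are linear, and the method reads as follows.

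**Algorithm 2.1** (LTRSR). Set $s_0=0$ and $r_0=g$. For $i=0,1,\dots$, while $\|r_i\|$ exceeds the tolerance:

1. Let $s^{(0)}_{i+1}$ solve (1.1) restricted to $\mathcal V_i=\mathcal K_k(H,r_i)+\mathcal K_m(H,s_i)$.
2. Let $s_{i+1}$ solve (1.1) restricted to ${\rm span}(s_1^{(0)},\dots,s_{i+1}^{(0)})$.
3. Set $r_{i+1}=(H+\lambda_{i+1}I)s_{i+1}+g$, where $\lambda_{i+1}$ is the multiplier of $s_{i+1}$.

The multiplier is determined by $r_{i+1}\perp s_{i+1}$, and the values $f(s_i)$ do not increase. Since $(H+\lambda_iI)s_i=r_i-g$,

$$\mathcal V_i=\mathcal K_k(H,r_i)+{\rm span}(s_i)+\mathcal K_{m-1}(H,g)\qquad(1\le m\le k). \tag{2.2}$$

In particular $s_1\in\mathcal V_1$, so step 2 gains nothing in the first two cycles.

**Proposition 2.2.** *If $m\ge k$, $g\not\perp\mathcal E_1$, and LTRSR stops with $r_2=0$, then $s_2=s_{\rm opt}$.*

*Proof.* We have $0\ne r_1\perp\mathcal K_k(H,g)$. Hence $s_1$ and $r_1$ are obtained from $g$ by polynomials in $H$ of exact degrees $k-1$ and $k$. By (2.2), $\mathcal V_1$ also contains $\mathcal K_{k-1}(H,g)$. Thus $\mathcal V_1=\mathcal K_j(H,g)$ with $j=k+\max(k,m-1)$.

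If $r_2=0$, a nonzero polynomial in $\mathbb P_j$ annihilates $g$. Then $\mathcal V_1$ is invariant and contains an eigenvector for $\theta_1$. As $H+\lambda_2I$ is semidefinite on $\mathcal V_1$, we get $\lambda_2\ge-\theta_1$, and Theorem 2.1(i) applies. ∎

## 3. Termination at a local-nonglobal minimizer.

**Theorem 3.1.** *Let $2\le m<k$. There is a problem (1.1) of order $n=2k$, with $\mathcal K_n(H,g)=\mathbb R^n$, on which LTRSR gives $r_2=0$ and $s_2$ is a strict local-nonglobal minimizer. If $m\le\beta k$ with $\beta<1$, this problem satisfies*

$$\varkappa\le Kk^2,\qquad |w_1^{\rm T}g|\ge\frac{\|g\|}{K\sqrt n},\qquad f(s_2)-f(s_{\rm opt})\ge\frac1K\max\left\{|f(s_{\rm opt})|,\frac{(\theta_n-\theta_1)\Delta^2}{k^2}\right\}, \tag{3.1}$$

*where $w_1$ is a unit eigenvector for $\theta_1$ and $K$ depends only on $\beta$.*

The component of $g$ along $w_1$ is thus of the order expected of a random vector. Without the restart, the same $2k$ Lanczos steps return $s_{\rm opt}$ exactly.

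### 3.1. The construction.

We begin with the block that the first cycle sees. Put

$$N=k-\tfrac12,\quad \omega=\frac{\pi}{2N},\quad\delta=2-2\cos\omega,\quad x_j=\sin j\omega,\quad x=(x_1,\dots,x_k)^{\rm T},\quad\Delta=\|x\|.$$

Since $k\geq3$, we have $x_{k-1}=x_k>0.95$. Also $x_j\ge j/N$ for $j<k$, and $\Delta^2=N/2+x_k^2\in[k/2,k]$.

Let $\mathcal Z={\rm span}(x,e_{k-m+2},\dots,e_k)\subset\mathbb R^k$, and let $\vartheta\sqrt k$ be the distance from $(j/(2k))_{j=1}^k$ to $\mathcal Z$. That is,

$$\vartheta^2=\min_{a\in\mathbb R}\ \frac1k\sum_{j=1}^{k-m+1}\Big(\frac j{2k}-a\sin j\omega\Big)^2. \tag{3.2}$$

The sum has at least two terms and $\sin2\omega\ne2\sin\omega$, so $0<\vartheta\le1/2$. Set

$$\epsilon=\frac{\vartheta^2}{200},\qquad \bar y_j=\epsilon+\frac j{2k}\quad(0\le j\le k),\qquad\bar y=(\bar y_1,\dots,\bar y_k)^{\rm T}.$$

Let $L$ be ${\rm tridiag}(-1,2,-1)$ of order $k$ with its last diagonal entry replaced by $1+\ell$, where

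$$\ell=\frac{1/(2k)+\delta x_k}{x_k-\bar y_k},\qquad\text{and put}\qquad\gamma=(\ell-\delta)x_k=\ell\bar y_k+\frac1{2k}.$$

Then $\ell\asymp\gamma\asymp1/k$, and

$$(L-\delta I)x=\gamma e_k,\qquad L\bar y=\gamma e_k+\epsilon e_1,\qquad L-\delta I\succ0. \tag{3.3}$$

For the last assertion, multiply the first equation by the lowest eigenvector of $L$, which has positive entries.

Define polynomials by $p_0=0$, $p_1=1$, and $p_{j+1}=(2-t)p_j-p_{j-1}$. They satisfy $p_j(L)e_1=e_j$ for $1\le j\le k$, and $p_j(2-2\cos\varphi)=\sin j\varphi/\sin\varphi$. Let

$$h=\sum_{j=1}^{k-1}(\bar y_j-\alpha x_j)\,p_j\in\mathbb P_{k-2},\qquad\alpha=200. \tag{3.4}$$

This will be the polynomial that the second cycle applies. We place the unseen eigenvalues at the roots of $th(t)=\epsilon$.

**Lemma 3.2.** *The equation $th(t)=\epsilon$ has roots $\tau_0<0<\tau_1<\dots<\tau_{k-2}$ with*

$$\frac{\epsilon}{200k^2}\le|\tau_0|\le\frac{\epsilon}{33k^2},\qquad\tau_j=2-2\cos\varphi_j,\quad|\varphi_j-(2j+1)\omega|<\frac1{\alpha N}\quad(j\ge1).$$

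*Moreover, $j\le p_j(\tau_0)\le2j$ for $1\le j<k$.*

*Proof.* For $t=2-2\cosh\psi\le0$, the numbers $p_j(t)=\sinh j\psi/\sinh\psi$ increase with $j$, and they lie in $[j,\,j\cosh k\psi]$ for $j<k$. The numbers $x_1,\dots,x_{k-1}$ increase and have mean at least $1/2$. Chebyshev's sum inequality and $0<x_j,\bar y_j\le1$ give

$$33k^2\le99\sum_{j<k}p_j(t)\le-h(t)\le200\sum_{j<k}p_j(t).$$

So there is a root $\tau_0\in[-\epsilon/(33k^2),0)$. At this root $\psi\le|\tau_0|^{1/2}\le1/k$. This gives $p_j(\tau_0)\le2j$, and then the lower bound on $|\tau_0|$.

For any numbers $v_0,\dots,v_k$, summation by parts gives

$$t\sum_{j=1}^{k-1}v_jp_j=\sum_{j=1}^{k-1}(2v_j-v_{j-1}-v_{j+1})p_j+v_0+v_kp_{k-1}-v_{k-1}p_k.$$

Apply this to $(x_j)$ and to $(\bar y_j)$. For $t=2-2\cos\varphi$ with $\omega<\varphi<\pi$, the result is

$$th(t)-\epsilon=\Big(\frac{\alpha x_kt}{t-\delta}-\bar y_{k-1}\Big)\frac{\cos N\varphi}{\cos(\varphi/2)}+\frac{p_{k-1}(t)}{2k}.$$

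The last term has modulus less than $1/2$. At the two points $\varphi=(2j+1)\omega\pm1/(\alpha N)$, with $1\le j\le k-2$, the first term has opposite signs and modulus at least $(\alpha x_k-1)\sin(1/\alpha)>1/2$. So a root lies between them. ∎

For $1\le j\le k-2$, set $b_j=\sqrt{2/N}\sin\varphi_j$ and $\bar z_j=\epsilon b_j/\tau_j$. From $\sin^2\varphi_j\le\tau_j$ and $\tau_j\ge4j^2/N^2$ we obtain

$$\sum_{j\ge1}\frac{b_j^2}{\tau_j}\le2,\qquad\sum_{j\ge1}\frac{b_j^2}{\tau_j^2}\le k,\qquad\sum_{j\ge1}\bar z_j^2\le\epsilon^2k. \tag{3.5}$$

Define $\sigma>0$ by

$$\sigma^2=\Delta^2-\|\bar y\|^2-\epsilon^2-\sum_{j\ge1}\bar z_j^2.$$

Since $\sum_{j\le k}(j/(2k))^2\le0.13k$ and $\epsilon\le1/800$, we have $k/4\le\sigma^2\le k$. Put $\bar z_0=\sigma$, $b_0=\tau_0\sigma/\epsilon$, and $D={\rm diag}(\tau_0,\dots,\tau_{k-2})$. The vectors $b,\bar z\in\mathbb R^{k-1}$ then satisfy

$$\bar z=\epsilon D^{-1}b=h(D)b. \tag{3.6}$$

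With $a_0=1+1/(2k\epsilon)+b^{\rm T}D^{-1}b$, our problem is

$$A=\begin{bmatrix}L&-e_1&0\\-e_1^{\rm T}&a_0&-b^{\rm T}\\0&-b&D\end{bmatrix},\qquad H=A-2\delta I,\qquad g=-\begin{bmatrix}\gamma e_k\\0\\0\end{bmatrix},\qquad\bar s=\begin{bmatrix}\bar y\\ \epsilon\\ \bar z\end{bmatrix}. \tag{3.7}$$

By construction $\|\bar s\|=\Delta$, and (3.3) and (3.6) give $A\bar s=-g$. Thus $\bar s$ is stationary with multiplier $2\delta$. The $\tau_j$ are distinct and no $b_j$ vanishes, so $\mathcal K_n(H,g)=\mathbb R^n$.

### 3.2. The first two cycles.

Write vectors as $v=(y,y_0,z)$, conformally with (3.7), where $z=(z_0,\dots,z_{k-2})$. Let $v'$ denote $v$ with the entry $z_0$ deleted.

The subspace $\mathcal V_0$ consists of all vectors $(y,0,0)$. By (3.3), the first cycle gives

$$s_1=(x,0,0),\qquad \lambda_1=\delta,\qquad r_1=(0,-x_1,0).$$

It follows from (2.2) that

$$\mathcal V_1=\{(u+\eta(L)e_1,\ y_0,\ \eta(D)b):\ u\in\mathcal Z,\ y_0\in\mathbb R,\ \eta\in\mathbb P_{k-2}\}, \tag{3.8}$$

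which has dimension $k+m$. Taking $\eta=h$ and $u=\alpha x+(\bar y_k-\alpha x_k)e_k$ shows that $\bar s\in\mathcal V_1$. This is where $m\ge2$ is used.

It remains to show that $\mathcal V_1$ misses the negative curvature of $A$.

**Lemma 3.3.** *For all $v$, we have $6k^2\,v^{\rm T}Av\ge\|v'\|^2-\epsilon z_0^2$.*

*Proof.* Completing squares,

$$v^{\rm T}Av=\sum_{j=1}^k(y_j-y_{j-1})^2+\ell y_k^2+\frac{y_0^2}{2k\epsilon}+\sum_{j\ge0}\tau_j\Big(z_j-\frac{b_jy_0}{\tau_j}\Big)^2. \tag{3.9}$$

The term $j=0$ of the last sum is at least $-2|\tau_0|z_0^2-2y_0^2/(33k\epsilon)$. Hence $v^{\rm T}Av\ge Q-2|\tau_0|z_0^2$, where

$$Q=\sum_{j=1}^k(y_j-y_{j-1})^2+\frac{y_0^2}k+\sum_{j\ge1}\tau_j\Big(z_j-\frac{b_jy_0}{\tau_j}\Big)^2.$$

The Cauchy–Schwarz inequality gives $y_j^2\le2kQ$ for $0\le j\le k$. By (3.5),

$$\sum_{j\ge1}z_j^2\le2Q/\tau_1+2ky_0^2\le\tfrac52k^2Q.$$

So $\|v'\|^2\le6k^2Q$. Finally, $12k^2|\tau_0|\le\epsilon$. ∎

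**Lemma 3.4.** *If $\eta\in\mathbb P_{k-2}$ and $\eta(\tau_0)=0$, then $\|\eta(L)e_1\|\le6\|\eta(D)b\|$.*

*Proof.* Write $\eta=\sum_{i=1}^{k-1}c_ip_i$ and $S(\varphi)=\sum_ic_i\sin i\varphi$. Then

$$\|\eta(L)e_1\|=\|c\|,\qquad\|\eta(D)b\|^2=\frac2N\sum_{j\ge1}S(\varphi_j)^2.$$

The discrete sine vectors $q_j=\sqrt{2/N}\,\big(\sin(i(2j+1)\omega)\big)_{i=1}^{k-1}$, $0\le j\le k-2$, form an orthonormal basis of $\mathbb R^{k-1}$. By hypothesis, $c$ is orthogonal to the vector $(p_i(\tau_0))_i$. The cosine of the angle between this vector and $q_0$ is at least $1/\pi$, because $p_i(\tau_0)/i\in[1,2]$ and $\sin(i\omega)/(i\omega)\in[2/\pi,1]$. Therefore

$$\frac2N\sum_{j\ge1}S((2j+1)\omega)^2=\|c\|^2-(q_0^{\rm T}c)^2\ge\frac{\|c\|^2}{\pi^2}.$$

The intervals joining $\varphi_j$ to $(2j+1)\omega$ are disjoint and shorter than $1/(\alpha N)$. Thus

$$\frac2N\sum_{j\ge1}\big|S(\varphi_j)-S((2j+1)\omega)\big|^2\le\frac2{\alpha N^2}\int_0^\pi S'(\varphi)^2\,d\varphi\le\frac\pi\alpha\|c\|^2.$$

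The claim follows from the triangle inequality and $1/\pi-\sqrt{\pi/200}>1/6$. ∎

*Proof of Theorem 3.1.* Let $v=(y,y_0,z)\in\mathcal V_1$ have $z_0=\sigma$. The polynomial that represents $\bar s-v$ in (3.8) vanishes at $\tau_0$. Lemma 3.4 and (3.5) give

$${\rm dist}(\bar y-y,\mathcal Z)\le6\|\bar z-z\|\le6\big(\epsilon\sqrt k+\|v'\|\big).$$

By the definition of $\vartheta$, it follows that $\vartheta\sqrt k\le7\epsilon\sqrt k+7\|v'\|$. Hence $\|v'\|\ge\vartheta\sigma/14$. By homogeneity, $\|v'\|^2\ge\vartheta^2z_0^2/196$ throughout $\mathcal V_1$.

Since $\epsilon=\vartheta^2/200$, Lemma 3.3 shows that $A$ is positive definite on $\mathcal V_1$. By (2.1), $s_2^{(0)}=s_2=\bar s$, and so $r_2=0$.

If $v\perp\bar s$, then $z_0^2\le3\|v'\|^2$, because $\|\bar s'\|^2\le3\sigma^2$. So $A$ is also positive definite on $\bar s^\perp$. As the multiplier is positive, $\bar s$ is a strict local minimizer. Reversing the sign of its entry $\bar z_0$ and using (2.1) gives

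$$f(\bar s)-f(s_{\rm opt})\ge2|\tau_0|\sigma^2\ge\frac{\epsilon}{400k}>0. \tag{3.10}$$

We turn to (3.1). The smallest eigenvalue of $A$ is at most $\tau_0<0$. By Lemma 3.3, the eigenvector $v=w_1$ satisfies $\|v'\|^2\le\epsilon z_0^2$, so $|w_1^{\rm T}\bar s|\ge\sigma/2$. Consequently,

$$|w_1^{\rm T}g|\ge\frac{|\tau_0|\sigma}2\gtrsim\frac{\epsilon\|g\|}{\sqrt n},\qquad\theta_1+\lambda_{\rm opt}\ge\frac{|w_1^{\rm T}g|}\Delta\gtrsim\frac\epsilon{k^2}.$$

By (3.5), $\theta_n-\theta_1\le2\|A\|\lesssim1/\epsilon$. Also $-f(\bar s)=\gamma\bar y_k/2+\delta\Delta^2\asymp1/k$. Together with (3.10), these estimates give (3.1) with $K\lesssim\epsilon^{-2}$.

Finally, let $m\le\beta k$. As $k\to\infty$, the lower limit of (3.2), uniformly in such $m$, is at least

$$\min_a\int_0^{1-\beta}\big(u/2-a\sin(\pi u/2)\big)^2\,du>0.$$

Since $\vartheta>0$ for every pair $(k,m)$, the number $\epsilon$ has a positive lower bound depending only on $\beta$. ∎

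*Remark* 3.1.

(1) The spanning vectors of $\mathcal V_0$ and of $\mathcal V_1$ are independent. Both projected problems have a positive multiplier and a positive definite shifted Hessian. By the implicit function theorem, $s_2$, $r_2$, and $\bar s$ depend smoothly on the data. So for each small positive tolerance, LTRSR stops near a local-nonglobal minimizer on an open set of problems. This set depends on the tolerance.

(2) There is no conflict with [11, Theorem 4.3], which assumes that the search space is invariant. The example shows that a zero residual cannot replace that assumption.

### 3.3. When the first restart is safe.

**Corollary 3.5.** *Let $k,m\ge1$. The condition $r_2=0$ implies $s_2=s_{\rm opt}$ for all problems with $g\not\perp\mathcal E_1$ if and only if $m\ge k$.*

*Proof.* By Proposition 2.2 and Theorem 3.1, only the case $m=1<k$ remains. Define $x,\Delta,\bar y,L,\gamma$ as above, now with $\epsilon>0$ a free small parameter. The relations (3.3) also hold for $k=2$. In (3.4) take $\alpha=\bar y_k/x_k$. For small $\epsilon$ we have $\|\bar y\|<\Delta$, and $\bar y_j<\alpha x_j$ for $1\le j<k$. Hence $th(t)=\epsilon$ has a root $\tau_0<0$.

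For small $\sigma>0$, let $\upsilon=(\Delta^2-\|\bar y\|^2-\sigma^2)^{1/2}$. Form $A$ as in (3.7) with the scalars $D=\tau_0$ and $b=\tau_0\sigma/\epsilon$. Then multiply the row and the column containing $a_0$ by $\epsilon/\upsilon$, and define $H$ and $g$ as before.

The vector $\bar s=(\bar y,\upsilon,\sigma)$ satisfies $A\bar s=-g$ and $\|\bar s\|=\Delta$. Formula (3.8) holds with $\mathcal Z={\rm span}(x)$, so $\bar s\in\mathcal V_1$. As $\sigma\to0$, the subspace $\mathcal V_1$ tends to $\{z_0=0\}$, where the limit of $A$ is positive definite by (3.9). Hence $s_2=\bar s$ and $r_2=0$ for small $\sigma$.

The matrix $A$ is indefinite, so $\bar s$ is not a global minimizer. After reordering, $A$ is unreduced tridiagonal and $g$ is a multiple of the first coordinate vector. Thus $g\not\perp\mathcal E_1$. ∎

## 4. Bounds on the conditioning and depth of a trap.

If LTRSR stops at or converges to $\bar s$, then $f(s_1)\ge f(\bar s)$. This alone shows that the orders $k^2$ and $k^{-2}$ in (3.1) cannot be improved. As in [2, 12], we test the first cycle with vectors built from Chebyshev polynomials.

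**Theorem 4.1.** *Let $\bar s$ be a local-nonglobal minimizer of (1.1), and let $s_1$ solve (1.1) restricted to $\mathcal K_k(H,g)$. If $f(s_1)\ge f(\bar s)$, then*

$$\varkappa>\frac{k^2}4\qquad\text{and}\qquad f(\bar s)-f(s_{\rm opt})\le\frac{8(\theta_n-\theta_1)\Delta^2}{k^2}.$$

*Proof.* By Theorem 2.1(ii), $A=H+\bar\lambda I$ has eigenvalues $-\mu<0<a_2\le\dots\le a_n=:\Lambda$. The coordinates $c_i$ of $\bar s$ in an orthonormal eigenbasis satisfy $\sum_{i\ge2}c_i^2/a_i\le c_1^2/\mu$, so $c_1\ne0$. Therefore, for any polynomial $p$,

$$\mu|p(-\mu)|>\max_{0\le t\le\Lambda}|tp(t)|\quad\Longrightarrow\quad(p(A)\bar s)^{\rm T}A\,(p(A)\bar s)<0. \tag{4.1}$$

Define $\psi>0$ by $\sinh^2\psi=\mu/\Lambda$, and let $j$ be the least integer with $\sinh j\psi>1$. Let $F\in\mathbb P_{j-1}$ be the Fejér polynomial given by

$$F(\Lambda\sin^2\varphi)=\frac{\sin^2j\varphi}{j^2\sin^2\varphi}.$$

Then $F(0)=1$, and on $[0,\Lambda]$ we have $0\le F\le1$ and $tF(t)\le\Lambda/j^2$. Moreover,

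$$\mu F(-\mu)=\frac{\Lambda\sinh^2j\psi}{j^2}>\frac\Lambda{j^2},\qquad0\le F(-\mu)\le\cosh^2((j-1)\psi)\le2.$$

Thus (4.1) applies to both $p=F$ and $p=tF^2$.

Suppose that $2j-1\le k$. Since $A\bar s=-g$, the vectors $s=\bar s-F(A)\bar s$ and $v=AF(A)^2\bar s$ lie in $\mathcal K_k(H,g)$. Also $\|s\|\le\Delta$, since $|1-F|\le1$ on the spectrum. By (4.1), the function

$$\xi\mapsto(s+\xi v-\bar s)^{\rm T}A(s+\xi v-\bar s)$$

is concave and is negative at $\xi=0$. It is therefore negative at an end of the interval on which $\|s+\xi v\|\le\Delta$. By (2.1), $f(s_1)<f(\bar s)$, a contradiction.

Hence $j-1\ge k/2$. From $(j-1)\sinh\psi\le\sinh((j-1)\psi)\le1$ we get $\mu\le4\Lambda/k^2$. Now (2.1) gives $f(\bar s)-f(s_{\rm opt})\le2\mu\Delta^2$, and $\Lambda<\theta_n-\theta_1$. This proves the second assertion.

Finally, $\|s_{\rm opt}\|=\|\bar s\|$ and $\lambda_{\rm opt}>\bar\lambda$. So every eigencoordinate of $s_{\rm opt}$ except the first is no larger in modulus than that of $\bar s$, and the first is no smaller. This means $\theta_1+\lambda_{\rm opt}\le\mu$, whence $\varkappa>\Lambda/\mu\ge k^2/4$. ∎

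For $k=50$, Theorem 4.1 excludes a trap at a local minimizer when $\varkappa\le625$. The theorem involves only the first cycle, so it also applies to a longer first phase, with $k$ replaced by the length of that phase.

## 5. Convergence to a wrong minimizer on an open set.

We now omit step 2 of Algorithm 2.1 and put $s_{i+1}=s^{(0)}_{i+1}$. This is the restart without nesting tested in [11, section 6.2]. It fails on an open set that does not depend on a tolerance.

**Theorem 5.1.** *Let $2\le m<k$. There is a nonempty open set of data $(H,g,\Delta)$ of order $3k+1$ on which the iteration without step 2, started at zero, converges linearly to a strict local-nonglobal minimizer.*

### 5.1. The linearized cycle.

Let $\bar s$ be a stationary point with multiplier $\bar\lambda>0$, and suppose that $A=H+\bar\lambda I$ is positive definite on $\bar s^\perp$. Such a point varies smoothly with the data. Let $P$ be the orthogonal projector onto $\bar s^\perp$, let $C=PA|_{\bar s^\perp}$, and give $\bar s^\perp$ the inner product $\langle\cdot,\cdot\rangle_A$.

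For $0\ne d\perp\bar s$, put

$$u=\frac{Cd}{\|Cd\|},\qquad \mathcal W(u)=\mathcal K_k(A,u)+\mathcal K_m(A,\bar s).$$

Let $d^+$ be the vector of least $A$-norm in $d+(\mathcal W(u)\cap\bar s^\perp)$, and define

$$\rho(u)=\frac{\|d^+\|_A}{\|d\|_A},\qquad\Phi(u)=\frac{Cd^+}{\|Cd^+\|}\quad(\text{if }d^+\ne0).$$

Since $\bar s\in\mathcal W(u)$, we have $\Phi(u)\perp\mathcal W(u)$. The next lemma adapts Forsythe's monotonicity property of restarted conjugate gradients [3].

**Lemma 5.2.** *If $u\perp\mathcal K_m(A,\bar s)$ and $\rho(u)>0$, then $\rho(\Phi(u))\ge\rho(u)$.*

*Proof.* We have $u^{\rm T}A^j\Phi(u)=0$ for $j<k$, so $u\perp\mathcal W(\Phi(u))$. With $d^{++}=(d^+)^+$, this gives $\langle d,d^{++}\rangle_A=\langle d,d^+\rangle_A=\|d^+\|_A^2$. Now apply the Cauchy–Schwarz inequality. ∎

### 5.2. Proof of Theorem 5.1.

*Step 1: a base problem.* Mark the objects of (3.7) by a subscript $\circ$. Choose $t_0>0$ below the spectrum of $C_\circ$ and not an eigenvalue of $A_\circ$. For large $t_k$, let

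$$\mathcal L(t)=1-tq(t)=\rho_*\mathscr T_k\Big(\frac{t_k+t_0-2t}{t_k-t_0}\Big),$$

where $\rho_*\in(0,1)$ is fixed by $\mathcal L(0)=1$. Let $B={\rm diag}(t_0,\dots,t_k)$ list the extremal points of $\mathcal L$ on $[t_0,t_k]$. The base problem has

$$A=A_\circ\oplus B,\qquad H=A-2\delta I,\qquad g=(g_\circ,0),\qquad\bar s=(\bar s_\circ,0).$$

The vector $d-Pq(A)Cd$ competes with $d^+$. The map from $d$ to this vector is block diagonal, and it multiplies the $A$-norm of the second block by exactly $\rho_*$. As $t_k\to\infty$, we have $q=2k^2/t_k+O(t_k^{-2})$ on bounded sets. So the $A$-norm of the map on the first block is

$$1-2k^2\lambda_{\min}(C_\circ)/t_k+O(t_k^{-2}),\qquad\text{while}\qquad \rho_*=1-2k^2t_0/t_k+O(t_k^{-2}).$$

Fix $t_k$ so large that the former is the smaller, and that $B$ and $A_\circ$ share no eigenvalue.

Then $\rho(u)\le\rho_*$ for all unit vectors $u\perp\bar s$. Equality holds exactly when $u=(0,w)$ and $\mathcal L(B)w\perp\mathcal K_k(B,w)$. This Vandermonde system says that $w_j^2$ is proportional to $1/\prod_{l\ne j}|t_j-t_l|$. So the maximizers form a finite nonempty set $\mathcal F$, and $\Phi(\mathcal F)\subset\mathcal F$.

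For $u\in\mathcal F$, the space $\mathcal W(u)=\mathcal K_m(A_\circ,\bar s_\circ)\oplus\mathcal K_k(B,w)$ has dimension $k+m$. The matrix $A$ is positive definite on it, since the first summand lies in the space (3.8).

*Step 2: nearby problems.* From here on, the data range over a sufficiently small neighborhood of the base problem. The objects $\bar s,A,\rho,\Phi$ refer to the perturbed data, and all estimates are uniform. The matrix $A$ remains indefinite, so $\bar s$ is a strict local-nonglobal minimizer.

Choose $\chi>0$ so that the following hold when ${\rm dist}(u,\mathcal F)\le2\chi$:

- the spanning vectors of $\mathcal W(u)$ are independent, and $A$ is positive definite on $\mathcal W(u)$;
- $\rho_*/2\le\rho(u)\le(1+\rho_*)/2$;
- $\rho$ and $\Phi$ are Lipschitz.

On its whole domain, $\rho$ is upper semicontinuous in $u$ and the data. Indeed, it is an infimum, over polynomial coefficients, of continuous functions. By compactness, after shrinking the neighborhood of the data, there is $\zeta>0$ such that

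$$\rho(u)\ge\rho_*-2\zeta\quad\Longrightarrow\quad{\rm dist}(u,\mathcal F)<\chi. \tag{5.1}$$

*Step 3: one cycle.* Let $s_i\neq\bar s$ be a boundary iterate near $\bar s$. Put $d_i=P(s_i-\bar s)$ and $u_i=Cd_i/\|Cd_i\|$, and suppose that ${\rm dist}(u_i,\mathcal F)\le2\chi$. Since $\|s_i\|=\Delta$ and $r_i\perp s_i$,

$$s_i-\bar s=d_i+O(\|d_i\|^2),\qquad r_i=Cd_i+O(\|d_i\|^2). \tag{5.2}$$

So the gap between $\mathcal V_i$ and $\mathcal W(u_i)$ is $O(\|d_i\|)$, and $A$ is uniformly positive definite on $\mathcal V_i$.

By (2.1), the step $v=s_{i+1}-s_i\in\mathcal V_i$ satisfies $\frac12v^{\rm T}Av+v^{\rm T}A(s_i-\bar s)\le0$. Hence $v=O(\|d_i\|)$ and $\lambda_{i+1}=\bar\lambda+O(\|d_i\|)>0$. Thus $s_{i+1}$ is on the boundary, and (5.2) holds for it too.

Up to errors $O(\|d_i\|^2)$, the vector $d_{i+1}-d_i=Pv$ lies in $\mathcal W(u_i)\cap\bar s^\perp$. To the same accuracy, $Cd_{i+1}$ is orthogonal to $\mathcal W(u_i)$, because $r_{i+1}\perp\mathcal V_i$. So $d_{i+1}=d_i^++O(\|d_i\|^2)$. For small $d_i$ this gives

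$$\|d_{i+1}\|_A\le\frac{3+\rho_*}4\|d_i\|_A,\qquad u_{i+1}=\Phi(u_i)+O(\|d_i\|). \tag{5.3}$$

*Step 4: all later cycles.* Suppose that $s_2$ is a boundary point close enough to $\bar s$ and that $u_2$ is close enough to $\mathcal F$. Write $\hat u_i=\Phi(u_i)$. Then $\hat u_i\perp\mathcal K_m(A,\bar s)$, and $\rho(\hat u_2)\ge\rho_*-\zeta$ by continuity.

Suppose that $\rho(\hat u_i)\ge\rho_*-2\zeta$. Lemma 5.2 and (5.1) place both $\hat u_i$ and $\Phi(\hat u_i)$ within $\chi$ of $\mathcal F$. By (5.3), $u_{i+1}$ and $\hat u_{i+1}$ are within $2\chi$ of $\mathcal F$, and

$$\rho(\hat u_{i+1})\ge\rho(\Phi(\hat u_i))-O(\|d_i\|)\ge\rho(\hat u_i)-O(\|d_i\|).$$

The $d_i$ decay geometrically, so the accumulated loss is $O(\|d_2\|)$, which is less than $\zeta$. By induction, (5.3) holds for all $i\ge2$, and $s_i\to\bar s$ linearly.

*Step 5: entry from the origin.* Keep the base matrix, and replace $g$ by $g_\xi=(g_\circ,\xi c)$, with $c$ chosen below. The moments $g_\xi^{\rm T}H^jg_\xi$ change by $O(\xi^2)$. These moments determine the polynomials that represent the first two iterates. The dependence is smooth, for the reasons in Remark 3.1(1). Thus

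$$r_2=R_\xi(A_\circ\oplus B)g_\xi,\qquad R_\xi=R_0+O(\xi^2)\in\mathbb P_{2k},\qquad R_0(0)=1,\qquad R_0(A_\circ)g_\circ=0.$$

Since $\mathcal K_{2k}(A_\circ,g_\circ)=\mathbb R^{2k}$, the zeros of $R_0$ are exactly the eigenvalues of $A_\circ$. So we may take $c=R_0(B)^{-1}w$ with $(0,w)\in\mathcal F$, and then $r_2=\xi(0,w)+O(\xi^2)$.

As $\xi\downarrow0$, we have $s_2-\bar s\to0$, and $u_2\to(0,w)$ by (5.2). Fix a small $\xi>0$. The hypotheses of Step 4 hold for this problem and, by continuity, for all data near it. ∎

## 6. A numerical example.

The following instance, for $(k,m)=(3,2)$, can be checked by hand. Let $\Delta=6$, $g=-24e_1$, and $H=A-5I$, where $\xi>0$ and

$$A=\begin{bmatrix}32&-8&0&0&0&0\\-8&12&-4&0&0&0\\0&-4&8&-2&0&0\\0&0&-2&13-21\xi&-12-4\xi&10\xi\\0&0&0&-12-4\xi&12+4\xi&0\\0&0&0&10\xi&0&-4\xi\end{bmatrix}.$$

The first cycle gives $s_1=(2,4,4,0,0,0)^{\rm T}$, $\lambda_1=1$, and $r_1=-8e_4$. The subspace $\mathcal V_1$ is the hyperplane with normal

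$$\nu=(0,\,-30-20\xi,\,30+20\xi,\,0,\,-5,\,2)^{\rm T}.$$

It contains $\bar s=(1,1,1,2,2,5)^{\rm T}$, which satisfies $\|\bar s\|=6$ and $A\bar s=-g$.

At $\xi=0$, the matrix $A$ is positive semidefinite with null space ${\rm span}(e_6)$, and $e_6$ is orthogonal to neither $\nu$ nor $\bar s$. So for all small $\xi>0$, $A$ is positive definite on both $\nu^\perp$ and $\bar s^\perp$. LTRSR then stops at the strict local minimizer $\bar s$, with zero residual and $f(\bar s)=-102$. Reversing the sign of the last entry of $\bar s$ gives the smaller value $-102-200\xi$.

## 7. Concluding remarks.

Restarting can change the limit of the Lanczos method for TRS as well as its speed. For $2\le m<k$, one restart can end at a local-nonglobal minimizer. For $m/k$ bounded away from one, the smallest condition number at which this happens is of order $k^2$.

A small residual should therefore be accompanied by a check on curvature. One check needs no further products with $H$. Write $r_i=R_i(H)g$, where the polynomial $R_i$ is determined by the scalars that the method computes. If $H+\lambda_iI$ has a negative eigenvalue, then

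$$\|r_i\|\ge|w_1^{\rm T}g|\,\inf_{t\le-\lambda_i}|R_i(t)|.$$

For GLTR the infimum equals one, whereas at the final iterate of Theorem 3.1 it is zero.

Three questions remain open: whether later restarts can fail when $m\ge k$, whether a trap can follow a first phase much longer than $k$, and whether the method with step 2 can fail on an open set at zero tolerance.
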